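# The Burrus conjecture in severely ill-posed unfolding: small-noise coverage and efficiency for positive spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-at-a-time strict bounds (OSB) interval is the range of a functional over the nonnegative spectra whose misfit is within a $\chi^2_1$ quantile of the best fit. Burrus conjectured that it always has nominal coverage. This is false in general, but the interval over-covers in typical unfolding simulations, and no proof has accounted for this. We give a small-noise proof for a class of severely ill-posed operators on an interval that includes Gaussian smearing and the truncated Laplace transform. The functional may be a bin mass, or may have any piecewise smooth weight with a jump in some derivative. The coverage of the OSB interval then tends to one at every nominal level, uniformly over spectra whose density lies between two positive constants. The noise needs only bounded second moments. To first order, the endpoints equal the Chebyshev–Markov bounds given by the moments that the data resolve. It follows that, under Gaussian noise, no confidence set valid for all nonnegative spectra has asymptotic expected length below $1-\alpha$ times the limiting OSB length.

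**Keywords.** uncertainty quantification, frequentist coverage, Burrus conjecture, unfolding, moment problems

## 1 Introduction

Let $y=Kx^*+\sigma\varepsilon$, where $K$ is a known smoothing operator and the spectrum $x^*$ is an unknown nonnegative measure on an interval. The quantity of interest is $\mu^*=\varphi(x^*)$, where $\varphi(x)=\int h\,dx$. The main example is the mass of a bin. For a cutoff $q>0$, the optimization-based interval is

$$
\mathcal I(q)=\inf/\sup\Big\{\varphi(x):\ x\ge0,\ \|y-Kx\|^2\le\min_{x'\ge0}\|y-Kx'\|^2+\sigma^2q\Big\}. \tag{1.1}
$$

The OSB interval takes $q=\chi^2_{1,\alpha}$, the upper $\alpha$-quantile of $\chi^2_1$. We ask when

$$
\mathbb P_{x^*}\big(\mu^*\in\mathcal I(\chi^2_{1,\alpha})\big)\ge1-\alpha, \tag{1.2}
$$

and how much shorter a calibrated interval can be.

### 1.1 Context and related work

The Burrus conjecture [6, 17] asserts (1.2) for every matrix $K$, every linear functional and every $x^*\ge0$. An attempted proof was found to be flawed in [21], and Batlle et al. [3] disproved the conjecture. Stanley et al. [18] restore coverage by maximizing quantiles of the log-likelihood ratio (LLR) over a Berger–Boos set, using sampling and quantile regression. Locating the largest such quantile is described as open in [4]. The same calibration problem arises in spectral reconstruction from Euclidean correlators [1, 14].

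These works do not explain why the uncalibrated interval performs well in unfolding. Stanley, Patil and Kuusela [19] found no undercoverage in extensive wide-bin experiments and left a proof open. The smooth wide-bin experiment of [18] shows strong over-coverage, although an adversarial spectrum there produces undercoverage.

The closest coverage theory concerns partially identified parameters in regular models. When a fixed number of moments is estimated and the true moment vector is interior, the $\chi^2_1$ cutoff is asymptotically conservative under smoothness conditions [12, 7]; see [11] for a recent application to a moment problem. In that setting the best fit eventually stops feeling the constraint. In an ill-posed problem, reducing the noise brings new moments into play, and the constraint remains active on those that are barely resolved. Nonstandard LLR limits under active constraints are known for monotone functions [2], a mildly ill-posed problem. Minimax intervals over convex sets are treated in [10], but that theory does not describe (1.1).

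### 1.2 Our approach and contributions

We consider severely ill-posed operators (Definition 2.1), piecewise smooth functionals with a singularity (Definition 2.2), and densities bounded above and away from zero. We obtain three results as $\sigma\to0$.

1. **Coverage.** The LLR at the true value tends to zero in probability. Thus (1.2) holds for all sufficiently small $\sigma$, uniformly over the class of spectra. Neither continuity of the density nor Gaussian noise is needed.
2. **Endpoints.** To first order, $\mathcal I(q)$ is a deterministic interval that does not depend on $q$ over a wide range of cutoffs.
3. **Efficiency.** Under Gaussian noise, every confidence set valid for all nonnegative spectra contains each point of that interval, apart from a vanishing fraction at its ends, with probability at least $1-\alpha-o(1)$.

The proof rests on an exchange principle. Only a few singular values are comparable to the noise level, so a small multiple of the truth can be mixed into the best fit at almost no cost in misfit. This slack suffices to rebuild the fit near the singularities of $h$ while preserving all moments to which the data are sensitive.

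The ingredients from moment theory are classical [13, 20]. We also use the fact that a few orthogonal polynomials contribute little to the Christoffel kernel, which is closely related to the Nevai condition [5]. Our quantitative version follows an argument of Denisov and Rush [8]. The new step is the exchange principle and its application to constrained least squares.

Section 2 specifies the model, and Section 3 states the main results. Section 4 presents the tools behind them. Section 5 treats concrete forward models and discretization, and Section 6 concludes. Proofs are in the appendix.

## 2 Statistical preliminaries

Let $I=[-1,1]$, and let $\nu$ be either $dt$ or $(1-t^2)^{-1/2}dt$. The orthonormal polynomials $L_0,L_1,\dots$ of $\nu$ satisfy $\|L_i\|_\infty\le\sqrt{1+i}$. We identify a function $f$ with the signed measure $f\nu$. For a signed measure $u$, write $u(f)=\int f\,du$, and let $\|u\|_1$ be its total variation. The constraint set $\mathcal X$ is the cone of all finite nonnegative measures on $I$.

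Let $K$ be a compact injective operator from $L^2(\nu)$ to a Hilbert space. Denote its singular values by $\kappa_0\ge\kappa_1\ge\cdots>0$ and its right singular functions by $f_0,f_1,\dots$.

**Definition 2.1.** The operator $K$ is *severely ill-posed* if, for some $C<\infty$ and $\varrho\in(0,1)$,

$$
\kappa_j\le C(1+j)^C\varrho^{\,j-i}\kappa_i\quad(i\le j),\qquad
|\langle f_j,L_i\rangle|\le C(1+i+j)^C\varrho^{|i-j|}\quad(i,j\ge0). \tag{2.1}
$$

Thus the singular values decay at least geometrically, and $f_j$ oscillates like a polynomial of degree $j$. Section 5 verifies this for standard kernels.

By (2.1), each $f_j$ is continuous and $\|f_j\|_\infty$ grows at most polynomially, so $K$ extends to measures. The expansions of $f_j$ in $(L_i)$ and of $L_i$ in $(f_j)$ converge uniformly. In particular, the extension is injective.

In singular coordinates the observations are

$$
y_j=\kappa_j\,x^*(f_j)+\sigma z_j,\qquad \mathbb E z_j^2\le1,\qquad j\ge0. \tag{2.2}
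$$

Nothing else is assumed about the noise unless stated. *Gaussian noise* means that the $z_j$ are independent standard normal variables. Differences of squared residuals in (1.1), divided by $\sigma^2$, are understood as differences of

$$
\ell(x)=\sigma^{-2}\sum_j\big(\kappa_j^2x(f_j)^2-2y_j\kappa_jx(f_j)\big).
$$

Almost surely, $\ell$ is weak-$*$ continuous on bounded sets. Compactness and injectivity give $\|Kx\|\ge c\,x(I)$ on $\mathcal X$, so $\ell$ has a minimizer $\hat x\in\mathcal X$. The LLR statistic is

$$
\lambda(\mu,y)=\inf\{\ell(x):x\in\mathcal X,\ \varphi(x)=\mu\}-\ell(\hat x).
$$

**Definition 2.2.** The weight $h$ is *piecewise smooth of order $k\ge0$* if there are finitely many breakpoints $t_1,\dots,t_J\in(-1,1)$ such that:

- on each piece, $h$ extends to a $C^{k+2}$ function on the closure of that piece;
- $h\in C^{k-1}(I)$, if $k\ge1$;
- $h^{(k)}$ has a nonzero jump at some breakpoint.

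Bin masses have order $0$, and nonpolynomial linear splines have order $1$.

For $0<w_0<w_1$, let $\mathcal S$ be the set of spectra whose $\nu$-density takes values in $[w_0,w_1]$. These bounds restrict only the truth. The interval (1.1) does not use them.

Write $x\equiv_n x'$ if $x-x'$ annihilates all polynomials of degree at most $n$. The *Chebyshev–Markov bounds* are

$$
M_n^-=\inf\{\varphi(x):x\in\mathcal X,\ x\equiv_nx^*\},\qquad
M_n^+=\sup\{\varphi(x):x\in\mathcal X,\ x\equiv_nx^*\}.
$$

They describe what exact knowledge of the moments up to order $n$ would reveal about $\mu^*$. The relevant order is

$$
m=m(\sigma)=\max\{j:\kappa_j\ge\sigma\}.
$$

As $\sigma\to0$, we have $m\to\infty$ and $m=O(\log(1/\sigma))$.

## 3 Coverage and length of optimization-based intervals

### 3.1 Endpoints and coverage

**Theorem 3.1.** Let $K$ be severely ill-posed, let $h$ be piecewise smooth of order $k$, and fix $A\ge1$. There is $\gamma>0$, depending only on $w_1/w_0$, and there are $C,\sigma_0>0$, depending only on $K,h,w_0,w_1,A$, such that the following hold for all $\sigma<\sigma_0$ and $x^*\in\mathcal S$.

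(a) Both $M_m^+-\mu^*$ and $\mu^*-M_m^-$ lie between $C^{-1}m^{-k-1}$ and $Cm^{-k-1}$.

(b) With probability at least $1-Cm^{-\gamma}$, simultaneously for all $q\in[m^{-\gamma},m^A]$,

$$
|\inf\mathcal I(q)-M_m^-|+|\sup\mathcal I(q)-M_m^+|\le Cm^{-k-1-\gamma}.
$$

(c) On the same event, $\lambda(\mu^*,y)\le m^{-\gamma}$.

Any fixed cutoff eventually exceeds $m^{-\gamma}$, so part (c) gives the conjectured coverage.

**Corollary 3.2.** In the setting of Theorem 3.1, for every $\alpha\in(0,1)$ and all sufficiently small $\sigma$,

$$
\inf_{x^*\in\mathcal S}\mathbb P_{x^*}\big(\mu^*\in\mathcal I(\chi^2_{1,\alpha})\big)\ \ge\ 1-Cm^{-\gamma}\ \ge\ 1-\alpha .
$$

Part (b) also applies to cutoffs that depend on the data or on $\mu$, provided they stay in $[m^{-\gamma},m^A]$. The resulting interval is sandwiched between those for the two extreme cutoffs.

### 3.2 Efficiency

The next result compares the OSB interval with every procedure that has a finite-sample guarantee on $\mathcal X$, which is the type of guarantee sought in [3, 18].

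**Theorem 3.3.** In the setting of Theorem 3.1, suppose the noise is Gaussian. Let $\mathcal C(y)$ be a measurable confidence set with coverage at least $1-\alpha$ at every $x\in\mathcal X$. For all sufficiently small $\sigma$, every $x^*\in\mathcal S$, and every

$$
\mu\in\big[M_m^-+Cm^{-k-1-\gamma},\ M_m^+-Cm^{-k-1-\gamma}\big],
$$

we have $\mathbb P_{x^*}(\mu\in\mathcal C)\ge1-\alpha-1/m$. Consequently,

$$
\mathbb E_{x^*}|\mathcal C|\ge(1-\alpha-Cm^{-\gamma})(M_m^+-M_m^-).
$$

If $\mathcal C$ is an interval, then $|\mathcal C|\ge(1-Cm^{-\gamma})\,|\mathcal I(\chi^2_{1,\alpha})|$ with probability at least $1-2\alpha-Cm^{-\gamma}$.

At the $95\%$ level, calibration can therefore save at most $5\%$ of the limiting OSB length. This is so even though the OSB coverage tends to one.

### 3.3 Scope of the assumptions

For an arbitrary functional we do not prove that one degree of freedom suffices. However, $O(\log\log(1/\sigma))$ degrees of freedom do.

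**Proposition 3.4.** Let $K$ be severely ill-posed and let the noise be Gaussian. There is an integer $d=O(\log m)$ such that, for all sufficiently small $\sigma$, every bounded measurable $h$, every $x^*\in\mathcal S$ and every $\alpha\in(0,1)$,

$$
\mathbb P_{x^*}\big(\lambda(\mu^*,y)\le\chi^2_{d,\alpha}+1/m\big)\ge1-\alpha-2/m^2 .
$$

**Remark 3.5.** The lower bound on the spectrum cannot simply be removed from Corollary 3.2. Take $x^*=0$ and $h=1+\mathbf 1_{[0,1]}$, with Gaussian noise and Gaussian smearing of width $\tau$ observed on $\mathbb R$. The interval covers exactly when $x=0$ is feasible. Minimizing $\ell$ along rays of point masses gives

$$
\ell(0)-\ell(\hat x)\ge\sup_{t\in I}(G_t)_+^2,
$$

where $G$ is a centered Gaussian process with covariance $e^{-(t-t')^2/4\tau^2}$. This bound does not involve $\sigma$, and it diverges in probability as $\tau\to0$. For a narrow kernel, the coverage is therefore close to zero at every noise level.

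## 4 Theoretical justification

From now on, constants are uniform over $x^*\in\mathcal S$, and $m$ is sufficiently large. The first lemma determines the exponent $\gamma$.

**Lemma 4.1.** Let $\omega(t)$ be $1$ or $1-t^2$, and let $\pi_j$ be the orthonormal polynomials of $\omega x^*$. There is $\gamma\in(0,1/40]$, depending only on $w_1/w_0$, such that

$$
(1-t^2)^2\pi_j(t)^2\le C(1+j)^{1-8\gamma}\qquad(t\in I,\ j\ge0).
$$

The second lemma shows that the part of $h$ that polynomials miss is concentrated at the breakpoints. Put $\theta=\arccos t$, $\theta_i=\arccos t_i$ and $\Delta(t)=\min_i|\theta-\theta_i|$.

**Lemma 4.2.** Let $h$ be piecewise smooth of order $k$. For all large $n$:

(i) There are polynomials $V_n,\Omega_n$ of degree at most $n$ such that, on $I$,
$$
\Omega_n\asymp(1+n\Delta)^{-2},\qquad |h-V_n|\le Cn^{-k}\Omega_n .
$$

(ii) If $x\in\mathcal X$ and $x\equiv_nx^*$, then every $\theta$-interval of length $1/n$ has $x$-mass at most $C/n$.

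(iii) $M_n^+-\mu^*\asymp n^{-k-1}$ and $\mu^*-M_n^-\asymp n^{-k-1}$.

For a large constant $\beta$, set

$$
W=\lceil\beta\log m\rceil,\qquad n_-=m-2W,\qquad \eta=m^{-4\gamma},
$$

and let $n_+$ be the even member of $\{m+2W,\,m+2W+1\}$. The data determine the moments up to order $n_-$ almost exactly. They say almost nothing about those beyond $n_+$. The central step shows that the moments in between barely restrict $\varphi$, once a little slack is present.

**Proposition 4.3 (Exchange principle).** Let $h$ be piecewise smooth of order $k$. Suppose $x_1,x^\sharp\in\mathcal X$ satisfy

$$
x_1\equiv_{n_-}x^*,\qquad x^\sharp\equiv_{n_-}x^*,\qquad x_1\ge\tfrac12\eta\,x^* .
$$

Then there is $x'\in\mathcal X$ with

$$
x'\equiv_{n_+}x_1\qquad\text{and}\qquad|\varphi(x')-\varphi(x^\sharp)|\le Cm^{-k-1-\gamma}.
$$

Taking convex combinations would move $\varphi$ by only a fraction of order $\eta$ of its range. The proposition gives almost the whole range.

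To connect this with the data, put $s_j=\kappa_j/\sigma$. For $u=x-x^*$, write $u_j=u(f_j)$. Up to a term that does not depend on $x$, the loss $\ell(x)$ equals

$$
\tilde\ell(u)=\sum_{j\le m-W}(s_ju_j-z_j)^2+\sum_{j>m-W}\big(s_j^2u_j^2-2z_js_ju_j\big).
$$

Let $\hat u=\hat x-x^*$, and define

$$
u^\circ=\sum_{j\le m-W}\frac{z_j}{s_j}f_j,\qquad
Z=\sum_{m-W<j\le m+W}z_j^2,\qquad
Su=\sum_{i\le n_-}u(L_i)L_i,\qquad
Fu=\sum_{j\le m+W}u_jf_j .
$$

Call a quantity *negligible* if it is $O(m^D\varrho^W)$ for some $D$ that does not depend on $\beta$. Only finitely many such bounds occur below. We fix $\beta$ so large that all of them are $O(m^{-k-3})$, taking $k=0$ for Proposition 3.4.

**Lemma 4.4.** The event $\mathcal E=\{|z_j|\le m(1+j)\text{ for all }j\}$ has probability at least $1-2/m^2$. On $\mathcal E$:

(i) $\|u^\circ\|_\infty$ is negligible, $x^*+u^\circ\in\mathcal X$, and $\tilde\ell(u^\circ)=0$.

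(ii) If $\|u\|_1\le C$, then $\sum_{j>m+W}(s_j^2u_j^2+2|z_js_ju_j|)$ is negligible.

(iii) If $x^*+u\in\mathcal X$ and $\tilde\ell(u)\le m^A$, then $\|u\|_1\le C$ and $\|Su\|_\infty$ is negligible.

(iv) $-Z-1/m\le\tilde\ell(\hat u)\le0$.

Moreover, deterministically:

(v) If $v\equiv_{n_+}0$ and $\|v\|_1\le C$, then $\|Fv\|_\infty$ and $\sum_{j>m+W}s_j^2v_j^2$ are negligible.

## 5 Wide-bin deconvolution and other forward models

### 5.1 Verifying severe ill-posedness

Let $g$ be smooth and positive on $I$. Replacing $x$ by $gx$ and $h$ by $h/g$, and adjusting $K$ accordingly, leaves (1.1) unchanged. It preserves Definition 2.2 and changes only the constants $w_0,w_1$. It is therefore enough to verify Definition 2.1 after such a substitution. The bounds $M_n^\pm$ then refer to the moments of $gx$.

**Proposition 5.1.** After a substitution of this form, the following operators are severely ill-posed.

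(a) Gaussian smearing, $Kx(s)=\int_Ie^{-(s-t)^2/2\tau^2}dx(t)$, observed on a compact interval or on $\mathbb R$, with $\nu=dt$.

(b) The Laplace transform, $Kx(s)=\int_Ie^{-st}dx(t)$, observed on a compact interval, with $\nu=dt$.

(c) Breit–Wigner or Voigt smearing in the variable $\theta\in[0,\pi]$ with reflecting boundaries, with $\nu=d\theta$.

This remains true if the output is multiplied by any weight bounded above and away from zero. In (a) and (b), $m\asymp\log(1/\sigma)/\log\log(1/\sigma)$.

Case (a) with a whitening weight is a continuum version of the wide-bin deconvolution model in [18, 19].

Poisson counts on a compact window also satisfy (2.2). With exposure $T$ and a fixed weight as above, each coordinate of the weighted counting measure divided by $T$ is unbiased and has variance $O(1/T)$, uniformly on $\mathcal S$. Theorem 3.1 thus applies to weighted least squares with $\sigma^2\asymp1/T$.

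### 5.2 Discretization

The conclusions persist for finite, possibly rank-deficient, matrices. Partition $I$ into intervals, called fine bins, on each of which $h$ is continuous. Fix a continuous $g>0$. Let $\mathcal X_{\rm fine}$ consist of the measures whose density on each fine bin is a nonnegative multiple of $g$. With $g$ as in Section 5.1, these are the histograms in the original unknown.

**Corollary 5.2.** In the setting of Theorem 3.1, there is $D<\infty$ such that Theorem 3.1 and Corollary 3.2 remain true when the optimizations are restricted to $\mathcal X_{\rm fine}$, provided every fine bin has length at most $m^{-D}$. One may also discard the observations $y_j$ with $j>n$, for any $n\ge2m$. The truth need not belong to $\mathcal X_{\rm fine}$.

## 6 Conclusion and future work

For the operators, functionals and positive spectra considered here, the Burrus conjecture holds at small noise, and the OSB interval is close to the shortest possible. Its width is governed by the features of the spectrum that the data cannot resolve. Sampling fluctuations are of lower order, which explains both the over-coverage and the insensitivity to the cutoff.

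The results are asymptotic. Since $m$ grows at most logarithmically in $1/\sigma$ and the constants are not explicit, they do not certify a particular experiment. Calibration as in [18] remains necessary when coverage is required on the whole cone.

Three questions remain open: explicit thresholds for $\sigma$, spectra with gaps or in several dimensions, and whether one degree of freedom suffices in Proposition 3.4.

# Appendix

## Organization

| Appendix | Description |
|---|---|
| A | Proofs in Section 4, including the exchange principle |
| B | Proofs in Section 3 (endpoints, coverage and efficiency) |
| C | Proofs in Section 5 (forward models and discretization) |

## A Proofs in Section 4

### A.1 Proof of Lemma 4.1

We have $\omega\nu=(1-t^2)^a\,dt$ with $a\in\{-\frac12,0,\frac12,1\}$. In this proof, $\|\cdot\|_p$ is the norm of $L^p(\omega\nu)$. Let $P_j$ be the orthonormal polynomials of $\omega\nu$, and let $\Pi_j$ be the orthogonal projection onto polynomials of degree less than $j$. We use two classical facts.

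- The $\Pi_j$ are uniformly bounded on $L^p(\omega\nu)$ when $|1/p-1/2|<1/(4a+4)$ [15]. For $a=-\frac12$ this is the theorem of M. Riesz. The range always contains $p=5/2$.
- We have $|P_j(t)|\le C(1-t^2)^{-a/2-1/4}$ [20, Theorem 7.32.2]. Since $a-\frac52(\frac a2+\frac14)\ge-\frac78$, it follows that $\sup_j\|P_j\|_{5/2}<\infty$.

The projections have norm at most one on $L^2$. By Riesz–Thorin interpolation, there is $p\in(2,5/2]$, depending only on $w_1/w_0$, such that for all four values of $a$,

$$
(1-w_0/w_1)\sup_j\|\Pi_j\|_{p\to p}<1 .
$$

Let $w$ be the density of $x^*$. Let $Q$ be the multiple of $\pi_j$ for which $Q-P_j$ has degree less than $j$. Orthogonality gives $\Pi_j(wQ)=0$, so

$$
Q=P_j+\Pi_j\big((1-w/w_1)Q\big).
$$

Taking norms and absorbing the last term gives $\|Q\|_p\le C$. Also,

$$
\int Q^2\omega\,dx^*\ge w_0\|Q\|_2^2\ge w_0 .
$$

Hence $\|\pi_j\|_p\le C$.

The function $G(\theta)=\sin^2\theta\,\pi_j(\cos\theta)$ is a trigonometric polynomial of degree at most $j+2$. Since $p-\frac12>a$,

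$$
\int_0^\pi|G|^p\,d\theta=\int_I|\pi_j|^p(1-t^2)^{p-1/2}dt\le C .
$$

Nikolskii's inequality bounds the supremum of a trigonometric polynomial of degree $n$ by $Cn^{1/p}$ times its $L^p$ norm [9, Chapter 4]. Thus $G^2\le C(1+j)^{2/p}$. Take $\gamma=(1-2/p)/8$. ∎

### A.2 Proof of Lemma 4.2

(i) Let $H(\theta)=h(\cos\theta)$. Choose an even Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Define

$$
V_n(\cos\theta)=\int_{\mathbb R}H(\theta-v/n)\,\psi(v)\,dv .
$$

The right side is an even trigonometric polynomial of degree at most $n$, so $V_n$ is a polynomial of degree at most $n$.

All moments of $\psi$ of positive order vanish. Taylor expansion to order $k-1$ gives $|h-V_n|\le Cn^{-k}$ everywhere. For $k=0$, this is simply boundedness.

At a point with $\Delta>0$, expand $H(\theta-v/n)$ to order $k+1$ instead. The remainder is $O(|v/n|^{k+2})$ for $|v|<n\Delta$, and it is $O(|v/n|^k+|v/n|^{k+1})$ for all $v$. The rapid decay of $\psi$ and the bound $\Delta\le\pi$ yield

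$$
|h-V_n|\le Cn^{-k-2}+Cn^{-k}(1+n\Delta)^{-2}\le Cn^{-k}(1+n\Delta)^{-2}.
$$

The Fejér kernel $\mathcal F_n$ satisfies $0\le\mathcal F_n(v)\le Cn(1+n|v|)^{-2}$ on $[-\pi,\pi]$, and $\mathcal F_n(v)\ge cn$ for $|v|\le1/n$. Let $\Omega_n(\cos\theta)$ be its convolution with the even periodic extension of $(1+n\Delta)^{-2}$. The two kernel bounds give $\Omega_n\asymp(1+n\Delta)^{-2}$.

(ii) Let $\theta_0$ be the midpoint of the interval. The function $\mathcal F_n(\theta-\theta_0)+\mathcal F_n(\theta+\theta_0)$ is a nonnegative polynomial in $t$ of degree at most $n$, and it is at least $cn$ on the interval. Its integrals against $x$ and $x^*$ agree. The latter is bounded because $x^*\le w_1\,d\theta$.

(iii) Suppose $u\equiv_n0$, and let $u^-$ be its negative part. Then $u(V_n)=u(\Omega_n)=0$, so

$$
|\varphi(u)|\le Cn^{-k}\int\Omega_n\,d|u|=2Cn^{-k}\int\Omega_n\,du^- . \tag{A.1}
$$

For $u=x-x^*$ with $x\in\mathcal X$, we have $u^-\le x^*$. This gives the upper bounds.

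For the lower bounds, take $u=\cos(j\theta)\sin^2\theta\,d\theta$ with $n+2<j\le2n$. Then $u\equiv_n0$, and its $\nu$-density is bounded by one. Hence $x^*\pm w_0u\in\mathcal X$. Piecewise integration by parts on the circle gives

$$
\varphi(u)=j^{-k-1}\sum_{i=1}^Jc_i\cos\big(j\theta_i+\tfrac{(k+1)\pi}2\big)+O(j^{-k-2}),
$$

where $c_i$ is the jump at $\theta_i$ of the $k$th derivative of $H(\theta)\sin^2\theta$.

The $c_i$ are not all zero, and the $\theta_i$ are distinct points of $(0,\pi)$. The mean square of the sum over $n+2<j\le2n$ therefore tends to $\frac12\sum_ic_i^2>0$. For some such $j$, we obtain $|\varphi(u)|\ge cn^{-k-1}$. ∎

### A.3 Proof of Proposition 4.3

Let $N=\{t:\Delta(t)\le m^{\gamma-1}\}$. For large $m$, this set lies in a fixed compact subinterval of $(-1,1)$. Summing the bound of Lemma 4.2(ii) over consecutive intervals gives

$$
x^\sharp(N)\le Cm^{\gamma-1},\qquad
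\int\Omega_{n_-}dx^\sharp\le Cm^{-1},\qquad
\int_{N^c}\Omega_{n_-}dx^\sharp\le Cm^{-1-\gamma}. \tag{A.2}
$$

**Step 1: an inequality for squares.** Write $n_+=2r$ and $r'=n_--r-2$, so that $r-r'\le4W+3$. Fix $\omega\in\{1,1-t^2\}$, and write $\|Q\|_x^2=\int Q^2\omega\,dx$.

For a polynomial $Q$ of degree at most $r$, decompose $Q=Q_{\rm lo}+Q_{\rm hi}$. Here $Q_{\rm lo}$ is the projection of $Q$ in $L^2(\omega x^*)$ onto polynomials of degree at most $r'$.

Both $\omega Q_{\rm lo}^2$ and $\omega QQ_{\rm lo}$ have degree at most $n_-$. Each therefore has the same integral against $x^*$, $x_1$ and $x^\sharp$. Against $x^*$, the two integrals are equal by orthogonality. Hence

$$
\|Q_{\rm lo}\|_{x^\sharp}^2=\|Q_{\rm lo}\|_{x_1}^2=\int QQ_{\rm lo}\,\omega\,dx_1\le\|Q\|_{x_1}\|Q_{\rm lo}\|_{x_1},
$$

which gives $\|Q_{\rm lo}\|_{x^\sharp}\le\|Q\|_{x_1}$.

For $t\in N$, Cauchy–Schwarz, Lemma 4.1 and the inequality $x^*\le2x_1/\eta$ give

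$$
Q_{\rm hi}(t)^2\le\|Q\|_{x^*}^2\sum_{r'<j\le r}\pi_j(t)^2\le C\,m^{4\gamma}\,Wm^{1-8\gamma}\,\|Q\|_{x_1}^2 .
$$

By (A.2), it follows that $\|Q_{\rm hi}\mathbf 1_N\|_{x^\sharp}^2\le CWm^{-3\gamma}\|Q\|_{x_1}^2$. Since $W=O(\log m)$, the triangle inequality yields

$$
(1-\epsilon)\int_NQ^2\omega\,dx^\sharp\le\int Q^2\omega\,dx_1,\qquad\epsilon=Cm^{-\gamma}. \tag{A.3}
$$

**Step 2: constructing $x'$.** By the Markov–Lukács theorem [20, Section 1.21], every polynomial of degree at most $2r$ that is nonnegative on $I$ has the form $Q_0^2+(1-t^2)Q_1^2$, with $\deg Q_0\le r$ and $\deg Q_1\le r-1$. By (A.3), the linear functional

$$
T\mapsto\int T\,dx_1-(1-\epsilon)\int_NT\,dx^\sharp
$$

is therefore positive on the space of polynomials of degree at most $n_+$.

This space contains the constants, so the functional extends to a positive functional on $C(I)$. It is thus represented by some $\rho\in\mathcal X$. Set

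$$
x'=\rho+(1-\epsilon)\,x^\sharp|_N .
$$

Then $x'\in\mathcal X$ and $x'\equiv_{n_+}x_1$.

**Step 3: comparing functionals.** The measure $u=x'-x^\sharp$ satisfies $u\equiv_{n_-}0$ and

$$
u^-\le\epsilon\,x^\sharp|_N+x^\sharp|_{N^c}.
$$

By (A.1) and (A.2),

$$
|\varphi(u)|\le Cm^{-k}\big(\epsilon\,m^{-1}+m^{-1-\gamma}\big)\le Cm^{-k-1-\gamma}.\qquad∎
$$

### A.4 Proof of Lemma 4.4

Markov's inequality gives $\mathbb P(\mathcal E^c)\le m^{-2}\sum_j(1+j)^{-2}\le2/m^2$.

We have $s_m\ge1>s_{m+1}$. By (2.1), for each fixed $D$, the following sums are negligible, the last uniformly in $n\le2m$:

$$
\sum_{j\le m-W}\frac{(1+j)^D}{s_j},\qquad
\sum_{j>m+W}(1+j)^Ds_j,\qquad
\sum_{i\le n,\ j>n+W}(1+j)^D\big(|\langle f_j,L_i\rangle|+|\langle f_i,L_j\rangle|\big). \tag{A.4}
$$

We also use $|u_j|\le C(1+j)^C\|u\|_1$ and $|u(L_i)|\le\sqrt{1+i}\,\|u\|_1$.

The first sum in (A.4), together with $x^*\ge w_0\nu$, proves (i). The second proves (ii) and the second assertion of (v). For the first assertion of (v), expand

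$$
v_j=\sum_{i>n_+}\langle f_j,L_i\rangle\,v(L_i)
$$

and apply the third sum with $n=m+W$.

For (iii), let $\zeta$ denote a negligible quantity that may change between occurrences. The terms of $\tilde\ell(u)$ with $m-W<j\le m+W$ sum to at least $-Z$. Those with $j>m+W$ sum to at least $-\zeta\|u\|_1$. Thus

$$
\tilde\ell(u)\ge\sum_{j\le m-W}(s_ju_j-z_j)^2-Z-\zeta\|u\|_1 . \tag{A.5}
$$

On $\mathcal E$, the variable $Z$ is bounded by a fixed power of $m$. If $\tilde\ell(u)\le m^A$, then (A.5) and the first sum in (A.4) give

$$
\max_{j\le m-W}|u_j|\le\zeta(1+\|u\|_1).
$$

Now expand $u(L_i)=\sum_j\langle f_j,L_i\rangle u_j$ and apply the third sum with $n=n_-$. This gives

$$
\|Su\|_\infty\le\zeta(1+\|u\|_1).
$$

Because $x^*+u\ge0$,

$$
\|u\|_1\le2x^*(I)+u(I)=2x^*(I)+\int Su\,d\nu\le C+\zeta(1+\|u\|_1).
$$

Hence $\|u\|_1\le C$, and (iii) follows.

Finally, $\tilde\ell(\hat u)\le\tilde\ell(u^\circ)=0$, so (iii) applies to $\hat u$. Then (A.5) gives (iv). ∎

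## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

Part (a) is Lemma 4.2(iii). Write $\delta=m^{-k-1-\gamma}$.

Proposition 4.3 with $x_1=x^*$ shows that $|M^\pm_{n_+}-M^\pm_{n_-}|\le C\delta$. The intervals $[M_n^-,M_n^+]$ are nested, so

$$
|M^\pm_{n_-}-M^\pm_m|+|M^\pm_{n_+}-M^\pm_m|\le C\delta. \tag{B.1}
$$

We work on the event $\mathcal E\cap\{Z\le m^{2\gamma}\}$. Since $\mathbb EZ\le2W$, it has probability at least $1-Cm^{-\gamma}$.

**Outer bound.** Let $x$ be feasible for the cutoff $m^A$, and put $b=S(x-x^*)$. By Lemma 4.4(iii) and (iv), the mass of $x$ is bounded and $\zeta=\|b\|_\infty/w_0$ is negligible. The measure

$$
x^\flat=\frac{x-b+\zeta x^*}{1+\zeta}
$$

is nonnegative. It satisfies $x^\flat\equiv_{n_-}x^*$ and $\varphi(x^\flat)=\varphi(x)+O(\zeta)$. Therefore

$$
\mathcal I(m^A)\subseteq[M^-_{n_-}-C\delta,\ M^+_{n_-}+C\delta]. \tag{B.2}
$$

**Inner bound.** Fix any $x^\sharp\in\mathcal X$ with $x^\sharp\equiv_{n_-}x^*$. We construct a nearly optimal fit whose functional value is close to $\varphi(x^\sharp)$.

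Put $b=S\hat u$, which has negligible supremum norm, and define

$$
x_1=x^*+(1-\eta)(\hat u-b)=(1-\eta)\hat x+\eta x^*-(1-\eta)b .
$$

Then $x_1\equiv_{n_-}x^*$ and $x_1\ge\eta x^*/2$. Let $x'$ be given by Proposition 4.3, and set $v=x'-x_1$. We have $v\equiv_{n_+}0$ and $\|v\|_1\le2x^*(I)$.

With $\eta'=1-(1-\eta)^2\le2\eta$, define

$$
\bar u=(1-\eta')\hat u+\eta'u^\circ,\qquad u=\bar u+(1-\eta)(v-Fv).
$$

Substitution gives

$$
x^*+u=(1-\eta)x'+\eta x^*+\big[(1-\eta)^2b+\eta'u^\circ-(1-\eta)Fv\big]. \tag{B.3}
$$

By Lemma 4.4, the bracket has negligible supremum norm. Hence $x^*+u\ge\eta x^*/2$, and in particular $x^*+u\in\mathcal X$.

Since $x'\equiv_{n_-}x^*$, Lemma 4.2(iii) gives $|\varphi(x')-\mu^*|\le Cm^{-k-1}$. From (B.3) and Proposition 4.3,

$$
|\varphi(x^*+u)-\varphi(x^\sharp)|\le C\delta+C\eta\,m^{-k-1}\le C\delta. \tag{B.4}
$$

It remains to bound the misfit. The measures $u$ and $\bar u$ have bounded total variation and the same coordinates for $j\le m+W$. By Lemma 4.4(ii), their losses differ negligibly. Convexity, the identity $\tilde\ell(u^\circ)=0$ and Lemma 4.4(iv) give

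$$
\tilde\ell(\bar u)\le(1-\eta')\tilde\ell(\hat u)\le\tilde\ell(\hat u)+2\eta(Z+1)\le\tilde\ell(\hat u)+4m^{-2\gamma}.
$$

Consequently,

$$
\ell(x^*+u)\le\ell(\hat x)+5m^{-2\gamma}, \tag{B.5}
$$

and $x^*+u$ is feasible for the cutoff $m^{-\gamma}$ when $m$ is large.

As $x^\sharp$ was arbitrary, (B.4) yields

$$
\inf\mathcal I(m^{-\gamma})\le M^-_{n_-}+C\delta,\qquad
\sup\mathcal I(m^{-\gamma})\ge M^+_{n_-}-C\delta .
$$

Together with (B.1), (B.2) and monotonicity in $q$, this proves (b).

By (a) and (b), the feasible set for the cutoff $m^{-\gamma}$ contains points with functional values on both sides of $\mu^*$. This set is convex, so it contains a point with value $\mu^*$. This proves (c). ∎

### B.2 Proof of Theorem 3.3

Consider the convex set

$$
\mathcal Y=\Big\{x\in\mathcal X:\ \sum_js_j^2\,\big((x-x^*)(f_j)\big)^2\le m^{-2}\Big\}.
$$

For $x\in\mathcal Y$, Pinsker's inequality shows that the laws of $y$ under $x$ and $x^*$ are within $1/m$ in total variation. Hence every $\mu\in\varphi(\mathcal Y)$ satisfies $\mathbb P_{x^*}(\mu\in\mathcal C)\ge1-\alpha-1/m$.

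Let $x\in\mathcal X$ satisfy $x\equiv_{n_+}x^*$, and put $v=x-x^*$. By Lemma 4.4(v), the measure

$$
x^*+(1-\eta)(v-Fv)=(1-\eta)x+\eta x^*-(1-\eta)Fv
$$

belongs to $\mathcal Y$. By Lemma 4.2(iii), its functional value is $\varphi(x)+O(m^{-k-1-\gamma})$. Convexity and (B.1) now show that $\varphi(\mathcal Y)$ contains the stated interval.

Integrating over $\mu$, as in Pratt's identity [16], and using Theorem 3.1(a) gives the bound on expected length. If $\mathcal C$ is an interval, it contains both endpoints of the stated interval with probability at least $1-2\alpha-2/m$. Theorem 3.1(a) and (b) then give the last assertion. ∎

### B.3 Proof of Proposition 3.4

Choose a unit vector $c=(c_j)_{j\le m-W}$ of which $(\langle h,f_j\rangle/s_j)_{j\le m-W}$ is a scalar multiple. Put

$$
\xi=\sum_{j\le m-W}c_jz_j,\qquad u=\sum_{j\le m-W}\frac{z_j-\xi c_j}{s_j}f_j .
$$

Then $\varphi(u)=0$ and $\tilde\ell(u)=\xi^2$.

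On $\mathcal E$, the variable $|\xi|$ is bounded by a fixed power of $m$. By (A.4), $\|u\|_\infty$ is negligible uniformly in $h$, so $x^*+u\in\mathcal X$. Lemma 4.4(iv), which does not involve $h$, gives

$$
\lambda(\mu^*,y)\le\xi^2+Z+1/m .
$$

The variable $\xi^2+Z$ has the $\chi^2$ distribution with $d=2W+1$ degrees of freedom. ∎

## C Proofs in Section 5

### C.1 Proof of Proposition 5.1

We first record a comparison principle.

**Lemma C.1.** Let positive numbers $(d_j)$ and an orthonormal basis $(e_j)$ satisfy (2.1) in place of $(\kappa_j)$ and $(f_j)$. Suppose that

$$
C^{-1}\sum_j(1+j)^{-C}d_j^2\langle u,e_j\rangle^2\le\|Ku\|^2\le C\sum_j(1+j)^Cd_j^2\langle u,e_j\rangle^2 .
$$

Then $K$ is severely ill-posed, and $|\log(\kappa_j/d_j)|=O(\log(2+j))$.

*Proof.* The bounds imply that $K$ is compact and injective. The min–max principle gives

$$
c\min_{i\le j}(1+i)^{-C}d_i\le\kappa_j\le C\sup_{i\ge j}(1+i)^Cd_i .
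$$

By the decay assumption on $(d_j)$, both sides are within polynomial factors of $d_j$. This proves the last claim and the first half of (2.1).

Next, $|\langle f_j,e_i\rangle|$ is bounded both by $\|Ke_i\|/\kappa_j$ and by $C(1+i)^C\|Kf_j\|/d_i$. Therefore

$$
|\langle f_j,e_i\rangle|\le C(1+i+j)^C\min(d_i/d_j,\ d_j/d_i)\le C(1+i+j)^C\varrho^{|i-j|}.
$$

Inserting this into $\langle f_j,L_i\rangle=\sum_l\langle f_j,e_l\rangle\langle e_l,L_i\rangle$ gives the second half of (2.1). ∎

Let $\nu=dt$ and $a>0$. Let $E_a$ be the operator on $L^2(I)$ with kernel $e^{ast}$. Put

$$
d_n=\frac{(a/4)^{n/2}}{\sqrt{n!}},\qquad X_n=2^nd_n\,u(t^n),\qquad Y_n=d_n\,u(L_n).
$$

Then $\langle u,E_au\rangle=\sum_nX_n^2$. We compare the sequences $X$ and $Y$.

The standard formulas for Legendre polynomials give

$$
\langle t^n,L_{n-2l}\rangle=\sqrt{n-2l+\tfrac12}\;\frac{2^{n-2l+1}\binom nl}{(2n-2l+1)\binom{2n-2l}{n-l}}
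\le\sqrt{n-2l+1}\;2^{1-n}\binom nl .
$$

The coefficient of $t^{n-2l}$ in $L_n$ has absolute value

$$
\sqrt{n+\tfrac12}\;2^{-n}\binom{2n-2l}{n-l}\binom{n-l}l\le\sqrt{n+1}\;2^{n-2l}\binom nl .
$$

Coefficients of the other parity vanish. Also, since $\binom nl/\binom{n-l}l\le\binom{2l}l\le4^l$,

$$
\binom nl\frac{d_n}{d_{n-2l}}=\frac{(a/4)^l}{l!}\sqrt{\binom nl\Big/\binom{n-l}l}\le\frac{(a/2)^l}{l!}.
$$

Combining these estimates,

$$
|X_n|\le2\sum_l\frac{(a/2)^l}{l!}\sqrt{n-2l+1}\,|Y_{n-2l}|,\qquad
|Y_n|\le\sqrt{n+1}\sum_l\frac{(a/2)^l}{l!}|X_{n-2l}| .
$$

Young's convolution inequality now gives

$$
c\sum_n\frac{Y_n^2}{n+1}\le\|E_a^{1/2}u\|^2\le C\sum_n(n+1)Y_n^2 .
$$

The ratios $d_{n+1}/d_n$ tend to zero, so Lemma C.1 applies with $e_n=L_n$. Hence $E_a^{1/2}$ is severely ill-posed. So is $E_a$, which has the same singular functions and squared singular values. In both cases $-\log\kappa_j\asymp j\log j$ for large $j$, which gives the stated order of $m$.

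For (a) on a compact window, and for (b), an affine change of $s$ writes the kernel as $g_1(s)e^{ast}g(t)$ on $I\times I$, with $g_1,g$ smooth and positive. Thus $\|Ku\|\asymp\|E_a(gu)\|$.

For (a) on $\mathbb R$, integration over $s$ gives

$$
\|Ku\|^2=c\iint e^{-(t-t')^2/4\tau^2}du(t)\,du(t')=c\,\|E_a^{1/2}(gu)\|^2,
$$

where $a=1/(2\tau^2)$ and $g(t)=e^{-t^2/4\tau^2}$.

In (c), the operator is diagonal in the basis $\cos j\theta$, which is the polynomial basis for $\nu=d\theta$. Its singular values are $e^{-\tau_1j-\tau_2j^2}$, with $\tau_1>0$ and $\tau_2\ge0$. Thus (2.1) is immediate.

An output weight changes $\|Ku\|$ only by bounded factors. Lemma C.1 completes the proof in every case. ∎

### C.2 Proof of Corollary 5.2

The coordinates $j>m+W$ enter Lemma 4.4 and Appendix B.1 only through absolute bounds on their total contribution to the loss. Discarding some of them changes nothing. A minimizer still exists on $\mathcal E$, because the sublevel set in Lemma 4.4(iii) is bounded.

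Choose $D$ so that $m^{-D}\le\varrho^W$. The length of every fine bin is then negligible. Let $\mathcal R$ redistribute the mass of a measure within each fine bin in proportion to $g\nu$.

By (2.1) and Markov's inequality $\|L_i'\|_\infty\le i^2\|L_i\|_\infty$, the norms $\|f_j'\|_\infty$ grow at most polynomially. Hence, for $j\le m+W$, the quantity $(\mathcal Ru-u)(f_j)$ is at most a negligible multiple of $\|u\|_1$. In particular, the matrix

$$
\big((\mathcal Rf_i)(f_j)\big)_{i,j\le m+W}
$$

differs negligibly from the identity.

Let $x=x^*+u$ be the measure in (B.3). By inverting this matrix, we can choose negligible coefficients $c_i$ so that

$$
x_{\rm fine}=\mathcal Rx+\sum_{i\le m+W}c_i\,\mathcal Rf_i
$$

has the same coordinates as $x$ for $j\le m+W$. Since $x\ge\eta x^*/2$, the density of $\mathcal Rx$ is at least a constant multiple of $\eta$. Therefore $x_{\rm fine}\in\mathcal X_{\rm fine}$.

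The losses of $x$ and $x_{\rm fine}$ differ negligibly, by Lemma 4.4(ii). Their functional values also differ negligibly, because $h$ is uniformly Lipschitz within the fine bins. Thus $x_{\rm fine}$ satisfies (B.4) and (B.5) up to negligible errors. The minimum of $\ell$ over $\mathcal X_{\rm fine}$ is at least $\ell(\hat x)$, so the inner bound follows.

The same construction shows that this minimum is at most $\ell(\hat x)+1$. The discretized feasible set for the cutoff $m^A$ therefore lies in the original feasible set for the cutoff $m^{A+1}$. Applying (B.2) with $A+1$ gives the outer bound, and convexity gives coverage as before. ∎
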